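# Minimax Regret in Private Online Optimization of Smooth Losses: A Localization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is continually retrained on personal data must keep its whole sequence of updates private. We study $(\varepsilon,\delta)$-differentially private online convex optimization in dimension $d$, with smooth Lipschitz losses chosen by an oblivious adversary. We give an algorithm with regret $O(\sqrt T)+\tilde O(T^{1/4}d^{3/8}/\varepsilon^{3/4})$. We prove that this bound, capped at $T$, is optimal up to logarithmic factors whenever $d\ge(\varepsilon T)^{10/9}$. In all smaller dimensions we prove that the regret is $\tilde\Omega(d^{3/5}/\varepsilon)$. The lower bounds use only quadratic losses. They show that private online optimization is polynomially harder than private stochastic optimization, which answers a question of Asi, Koren, Liu and Talwar.

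**Keywords:** Online Learning · Differential Privacy · Stochastic Localization · Fingerprinting

## 1 Introduction

Many learning systems are updated as their users produce data, and every version of the model is exposed. Online convex optimization (OCO) describes this process without statistical assumptions on the data. Differential privacy limits what the released models reveal about any one user.

Without privacy, adversarial data are no harder than i.i.d. data: the optimal regret is of order $\sqrt T$ in both cases. With privacy, only the i.i.d. case is understood. There, privacy adds $\tilde\Theta(\sqrt d/\varepsilon)$ to the regret, whether or not the losses are smooth [4, 6, 7]. The known guarantees for adversarial convex losses are polynomially larger, and Asi et al. [5] leave open whether the two problems have the same rate. We show that they do not, and we determine the adversarial rate for smooth losses in high dimension.

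**Model.** An adversary fixes convex losses $f_1,\dots,f_T$ on a set $\mathcal K\subset\mathbb R^d$. At time $t$ the learner chooses $x_t\in\mathcal K$ and then observes $f_t$. Its regret is
$$\mathcal R_T=\sup_{f_1,\dots,f_T}\Big(\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x)\Big).$$
The learner is $(\varepsilon,\delta)$-private if, for all sequences $f,f'$ that differ in one round and all events $E$,
$$\Pr_{f'}[(x_1,\dots,x_T)\in E]\le e^{\varepsilon}\Pr_{f}[(x_1,\dots,x_T)\in E]+\delta .$$
Throughout, $0<\varepsilon\le1$ and
$$\alpha:=\sqrt d/\varepsilon .$$
A tilde hides powers of $\log(dT/\delta)$.

### 1.1 Our contribution

A private learner has to reconcile three requirements.

- It must react to groups of far fewer than $\alpha$ losses, whose average gradient it cannot estimate privately. Its reactions are therefore noisy.
- Noise is costly in directions where the losses are curved, so it must be steered away from them.
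- Those directions are themselves private, and every use of them consumes privacy.

For $\beta$-smooth losses, Theorem 1 gives a private algorithm with regret
$$O(\sqrt T)+\tilde O\big(\alpha+(\beta T)^{1/4}\alpha^{3/4}\big)$$
in every dimension and on every convex body. Theorem 2 gives a matching lower bound on the unit ball when $\beta\le1$ and $d\ge(\varepsilon T)^{10/9}\beta^{-2/3}$.

For example, take $\varepsilon=\beta=1$ and $d=T^{4/3}$. The minimax regret is then $\tilde\Theta(T^{3/4})$, whereas earlier results placed it between $T^{2/3}$ and $T^{5/6}$. With the same $\varepsilon$ and $\beta$, we obtain regret $\tilde O(\sqrt T)$ up to dimension $T^{2/3}$, compared with $T^{1/3}$ before.

*Table 1: Regret for $\beta=1$, without logarithmic factors. All entries are capped at $T$. Our results are in bold.*

| Result | Type | Losses | Regret |
|---|---|---|---|
| [24, 28] | upper | Lipschitz | $d^{1/4}\sqrt{T/\varepsilon}$ |
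| [1] | upper | smooth | $\sqrt T+dT^{1/3}/\varepsilon$ |
| [5] | upper | Lipschitz | $\sqrt T+\sqrt d\,T^{1/3}/\varepsilon^{2/3}$ |
| [29] | upper | Lipschitz | $d^2\sqrt T+d^5/\varepsilon$ |
| **Theorem 1** | upper | smooth | $\sqrt T+T^{1/4}d^{3/8}/\varepsilon^{3/4}$ |
| [6, 7] | lower | linear | $\sqrt T+\sqrt d/\varepsilon$ |
| **Theorem 2** | lower | quadratic | $\sqrt T+\min\{T^{1/4}d^{3/8}/\varepsilon^{3/4},\ d^{3/5}/\varepsilon\}$ |

### 1.2 Related Work

**Private online optimization.** Jain et al. [23] introduced private OCO. The algorithms of [24, 28] release gradient sums through the binary tree mechanism [12, 16]. Agarwal and Singh [3] showed that privacy has an additive price for linear losses. We use their observation that tree noise with a fixed marginal law can be analyzed as a single perturbation.

A later line of work privatizes algorithms that rarely switch [1, 2, 4, 5]. In particular, [2] samples from strongly log-concave densities, whose privacy was analyzed in [22]. Recently, [29] obtained the near-optimal rate in every fixed dimension, with running time $T^{O(d)}$.

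**Localization and stacked learners.** Our regret analysis uses Eldan's stochastic localization [19, 20] and the entropic stability estimate of Chen and Eldan [14]. For Gaussian measures, Lemma 2 is a case of Borell's reverse hypercontractivity [9]. A different form of localization is used for private stochastic optimization in [21].

Stacks of learners that refine one another's outputs appear in Meta-Frank-Wolfe [13]. Nguyen, Thang and Trystram [26] run such a stack with perturbed leaders and bound a leader's displacement by the number of rounds it has missed. Our privacy proof contains an estimate of the same kind.

**Lower bounds.** We use fingerprinting [10, 17] in its score-function form [11]. Fingerprinting was applied to principal subspaces in [18]. A subspace with a very large spectral gap can be learned privately from few samples [27], so our construction must avoid such a gap. The potential in Lemma 7 is the one used for full-matrix AdaGrad [15]. None of these works gives a lower bound for oblivious private OCO above the i.i.d. rate.

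## 2 Private Online Optimization under Smooth Losses

Section 2.1 states the assumptions and tools. Section 2.2 presents the algorithm and Section 2.3 the lower bound. The proofs are in the supplementary material.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a real interval $I$, let $F_I$ be the sum of $f_t$ over the integers $t\in I$.

**Assumption 1.** $\mathcal K$ is a convex body that contains $0$ and lies in the unit ball.

**Assumption 2 (Lipschitz).** Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le1$ on $\mathcal K$.

**Assumption 3 (Smoothness).** Each $\nabla f_t$ is $\beta$-Lipschitz on $\mathcal K$.

For radius $D$ and Lipschitz constant $G$, replace $\beta$ by $\beta D/G$ and multiply the regret by $GD$. On the unit ball, every quadratic that satisfies Assumption 2 is 1-smooth.

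**Gibbs measures.** For a continuous function $U$ on a convex body, $\nu_U$ is the probability measure on that body with density proportional to $e^{-U}$. We write $\nu(\phi)=\int\phi\,d\nu$ and
$$\operatorname{mix}_\eta(U,F)=-\tfrac1\eta\ln\nu_U(e^{-\eta F}).$$
Directly from the definition,
$$\operatorname{mix}_\eta(U,F+F')=\operatorname{mix}_\eta(U,F)+\operatorname{mix}_\eta(U+\eta F,F').\tag{1}$$

**Lemma 1** (log-Sobolev inequality and Herbst's argument, see [8]). *If $U$ is $a$-strongly convex and $\phi$ is $\Gamma$-Lipschitz, then $\ln\nu_U(e^\phi)\le\nu_U(\phi)+\Gamma^2/(2a)$.*

**Tree noise.** Let $h=\lceil\log_2(16T^2/\delta)\rceil$. From independent vectors $\xi_{j,m}\sim\mathcal N(0,I_d)$, define
$$\zeta_i=h^{-1/2}\sum_{j=0}^{h-1}\xi_{j,\lceil i/2^j\rceil},\qquad 1\le i\le2^{h-1}.$$
Each $\zeta_i$ has law $\mathcal N(0,I_d)$. A suffix of the index set is a disjoint union of at most $h$ dyadic intervals. Hence we can add a vector $v$ to every $\zeta_i$ in a suffix by shifting $\xi$ by a vector of norm at most $h\|v\|$.

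### 2.2 Localization Algorithm

Algorithm 1 stacks $L+1$ exponential-weights learners. Level $k$ splits its time interval into $n_k$ parts and draws one point for each part. During that part, level $k+1$ learns in a smaller neighborhood of this point, with twice the learning rate. Only the points of the last level are played.

Deeper levels sample more often, but each of their samples reveals less about old data. The next lemma shows that passing to a deeper level costs no regret.

**Lemma 2.** *Let $U$ be $a$-strongly convex, let $F$ be continuous and let $\eta>0$. Draw $y\sim\nu_U$ and $\zeta\sim\mathcal N(0,I_d)$ independently, and set $U^{y,\zeta}(x)=U(x)+\frac a2\|x-y\|^2-\sqrt a\langle\zeta,x\rangle$. Then*
$$\mathbb E\operatorname{mix}_{2\eta}(U^{y,\zeta},F)\le\operatorname{mix}_\eta(U,F).$$

If $\alpha>T$, we always play $0$, which has regret at most $T$. Otherwise, let $b$ be the point of $[\alpha/T,(T/\alpha)^{1/3}]$ closest to $\beta$, and put
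$$\kappa=(bT/\alpha)^{1/4},\qquad\Phi=\kappa\alpha,\qquad\lambda=\sqrt T+40h^{5/2}\Phi .$$
Choose an integer $L\ge1$ with $\kappa^2\le2^L\le2\kappa^2$. The numbers of parts are $n_0=4P$, $n_k=4$ for $0<k<L$, and $n_L=M$, where
$$P=\lfloor\max\{1,b^{-2}\}\rfloor,\qquad M=\lfloor2^L/\max\{1,b^2\}\rfloor .$$
Finally, set $a_k=2^kdh$ and $\eta_k=a_k/\lambda$, and let $c_0=a_0$ and $c_k=a_{k-1}$ for $k\ge1$.

> **Algorithm 1.** Call $\mathrm{Run}(0,(0,T],0,0)$.
>
> Procedure $\mathrm{Run}(k,I,U,y)$:
> 1. If $k=L+1$, play $y$ in every round of $I$ and return.
> 2. Split $I$ into consecutive half-open intervals $I_1,\dots,I_{n_k}$ of equal length. Some may contain no round.
> 3. Draw fresh tree noise $\zeta_1,\dots,\zeta_{n_k}$.
> 4. For $i=1,\dots,n_k$:
>    - set $U_i(x)=U(x)+\frac{c_k}2\|x-y\|^2-\sqrt{c_k}\langle\zeta_i,x\rangle+\eta_k\sum_{j<i}F_{I_j}(x)$;
>    - draw $y_i\sim\nu_{U_i}$ on $\mathcal K$;
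>    - call $\mathrm{Run}(k+1,I_i,U_i,y_i)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $0<\delta\le1$ and $\alpha\le T$. Algorithm 1 is $(\varepsilon,\delta)$-private, and*
$$\mathcal R_T\le4\sqrt T+160h^{5/2}\Phi+2,\qquad\text{where}\quad\Phi\le\alpha+(\beta T)^{1/4}\alpha^{3/4}.$$

**Discussion.** Smoothness enters only through privacy. The points drawn in one call at level $L$ lie within distance $O(1/\kappa)$ of each other with high probability. On such a neighborhood, a loss is a linear function plus an $O(\beta/\kappa)$-Lipschitz remainder. The tree noise hides the linear part, and the sampling hides the remainder. The same tree noise serves as the variable $\zeta$ of Lemma 2, so below the top level it adds no regret. The algorithm draws $O(T^2)$ samples from strongly log-concave densities, which we take to be exact.

### 2.3 Lower Bound

The symbols of this section and Appendix B are independent of the parameters of Algorithm 1. Let $\mathcal K$ be the unit ball, $0<\beta\le1$, $\delta\le1/(dT^2)$ and $\Lambda=\lceil\log_2(2dT)\rceil$.

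The hard instance has $N$ phases of $B$ rounds each, followed by zero losses. We require
$$NB\le T,\qquad N\le d,\qquad\alpha\le B\sqrt N,\qquad d\ge2\Lambda^2.\tag{2}$$
All the draws below are independent.

**Linear part.** For phase $j$, draw $\mu_j\sim\mathcal N(0,I_d/d)$. In each round $t$ of that phase, let $g_t=\mu_j+\xi_t$ with $\xi_t\sim\mathcal N(0,I_d/d)$.

**Quadratic part.** Let $m=\lfloor d/(2\Lambda^2)\rfloor$. Partition the coordinates into sets $J_0,\dots,J_{\Lambda-1}$ of size $m$ and a remainder $J_\Lambda$. Let $D$ be the diagonal matrix equal to $2^{-\ell}$ on $J_\ell$. Its entries decay to almost zero without any large gap.

For each power of two $q\le N$, draw a Haar orthogonal matrix $O_q$. There are at most $\Lambda$ such values of $q$. For $t\le NB$, let
$$Y_{t,q}=\chi_{t,q}\,Z_{t,q}DO_q^\top/\sqrt d,\qquad\chi_{t,q}\sim\mathrm{Bernoulli}(p_q),\qquad p_q=\frac{\alpha\sqrt q}{96\Lambda^5NB},$$
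where $Z_{t,q}$ is a $d\times d$ standard Gaussian matrix.

**Losses.** Let
$$\phi_t(x)=-\langle g_t,x\rangle+\beta\sum_q\|Y_{t,q}x\|^2 .$$
We take $f_t=\phi_t/(80\Lambda^2)$ if this function satisfies Assumptions 2 and 3, and $f_t=0$ otherwise.

Fix an $(\varepsilon,\delta)$-private learner. Let $\bar x_j$ be its average decision in phase $j$, and let $X=[\bar x_1,\dots,\bar x_N]$. Its expected linear gain and quadratic penalty are
$$\mathcal G=\mathbb E\sum_t\langle g_t,x_t\rangle,\qquad\mathcal P=\beta\,\mathbb E\sum_{t,q}\|Y_{t,q}x_t\|^2 .$$
The first lemma says that a large gain requires decisions spread over many directions. The second says that a private learner cannot spread its decisions without paying the penalty.

**Lemma 3.** $\ \mathcal G\le B\big(2B/\alpha+5\sqrt{N\Lambda/d}\big)\,\mathbb E\|X\|_*+3$.

**Lemma 4.** $\ \mathbb E\|X\|_*\le200\Lambda^{7/2}N^{3/4}\sqrt{(\mathcal P+1)/(\beta\alpha)}$.

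**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1$ and $\delta\le1/(dT^2)$. Every $(\varepsilon,\delta)$-private learner on the unit ball satisfies*
$$\mathcal R_T\ge\frac c{\Lambda^{10}}\min\Big\{T,\ \sqrt T+\alpha+\min\big\{(\beta T)^{1/4}\alpha^{3/4},\ \beta^{2/5}d^{3/5}/\varepsilon\big\}\Big\},$$
*even against convex quadratic losses satisfying Assumptions 2 and 3.*

The inner minimum equals its first term exactly when $d\ge(\varepsilon T)^{10/9}\beta^{-2/3}$. Together with Theorem 1, this gives the following.

**Corollary 1.** *Let $0<\beta\le1$, $0<\delta\le1/(dT^2)$ and $d\ge(\varepsilon T)^{10/9}\beta^{-2/3}$. On the unit ball, the minimax regret under Assumptions 2 and 3 is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\frac{\sqrt d}\varepsilon+\frac{(\beta T)^{1/4}d^{3/8}}{\varepsilon^{3/4}}\Big\}\Big).$$

The class of losses grows with $\beta$, so the rate for $\beta=1$ also holds for every fixed $\beta>1$.

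## 3 Concluding Remarks

We determined the minimax regret of private OCO with smooth losses in high dimension, up to logarithmic factors. It exceeds the i.i.d. rate by a polynomial factor, and quadratic losses already attain it.

Two questions remain open. For $\beta=1$ and $d<(\varepsilon T)^{10/9}$, our lower bound $d^{3/5}/\varepsilon$ does not match the privacy term of Theorem 1. We also do not know the optimal dependence on $\beta$ when $\beta$ grows polynomially with $T$.

---

# Supplementary Material

We write $D_r$ for the Rényi divergence of order $r>1$ and use three standard facts [25].

- Shifting a standard Gaussian vector by $v$ gives divergence $r\|v\|^2/2$.
- If the $i$-th steps of two sequential experiments have conditional divergence at most $\omega_i$ for every past, then the experiments have divergence at most $\sum_i\omega_i$.
- If $D_r(\pi'\|\pi)\le\omega$, then $\pi'(E)\le\exp\big(\omega+\frac{\ln(1/\delta')}{r-1}\big)\pi(E)+\delta'$ for every event $E$ and every $\delta'\in(0,1)$.

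## A Analysis of Algorithm 1

### A.1 Auxiliary Lemmas

**Proof of Lemma 2.** Let $B_t$ be a Brownian motion independent of $y$, and let
$$\nu_t(dx)\propto\exp\big(\langle ty+B_t,x\rangle-\tfrac t2\|x\|^2\big)\,\nu_U(dx).$$
The potential of $\nu_t$ is $(a+t)$-strongly convex. The random measure $\nu_a$ has the same law as $\nu_{U^{y,\zeta}}$.

Write $m(\cdot)$ for the mean of a measure. The stochastic localization equation [19, 20] states that the density of $\nu_t$ satisfies
$$d\nu_t(x)=\nu_t(x)\langle x-m(\nu_t),dW_t\rangle,$$
where $W$ is a Brownian motion for the filtration generated by $ty+B_t$.

Set $p_t=\eta(a+t)/a$ and $Z_t=\nu_t(e^{-p_tF})$. Let $\pi_t=e^{-p_tF}\nu_t/Z_t$ and $v_t=m(\pi_t)-m(\nu_t)$. Then
$$dZ_t=Z_t\big(-p_t'\,\pi_t(F)\,dt+\langle v_t,dW_t\rangle\big),\qquad\mathrm{KL}(\pi_t\|\nu_t)=-p_t\pi_t(F)-\ln Z_t .$$
By Itô's formula, the drift of $-p_t^{-1}\ln Z_t$ is
$$\frac{p_t'}{p_t^2}\ln Z_t+\frac{p_t'}{p_t}\pi_t(F)+\frac{\|v_t\|^2}{2p_t}=\frac1{p_t}\Big(\frac{\|v_t\|^2}2-\frac{\mathrm{KL}(\pi_t\|\nu_t)}{a+t}\Big).$$

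Apply the variational inequality $\mathrm{KL}(\pi_t\|\nu_t)\ge\pi_t(\phi)-\ln\nu_t(e^\phi)$ and Lemma 1 to $\phi(x)=(a+t)\langle v_t,x\rangle$. This gives $\mathrm{KL}(\pi_t\|\nu_t)\ge(a+t)\|v_t\|^2/2$, so the drift is nonpositive. The martingale part has a bounded integrand. Comparing expectations at $t=0$ and $t=a$ proves the lemma. ∎

**Lemma 5.** *Let $U$ be $a$-strongly convex on a convex body, with minimizer $z$, and let $\phi$ be $\Gamma$-Lipschitz there.*

1. *$D_r(\nu_{U+\phi}\|\nu_U)\le r\Gamma^2/a$ for all $r\ge2$.*
2. *$\nu_U(\|x-z\|>\rho)\le2^de^{-a\rho^2/4}$ for all $\rho>0$.*
3. *Every minimizer of $U+\phi$ is within distance $2\Gamma/a$ of $z$.*

*Proof.* For part 1, Lemma 1 and Jensen's inequality give
$$(r-1)D_r=\ln\nu_U(e^{-r\phi})-r\ln\nu_U(e^{-\phi})\le r^2\Gamma^2/(2a).$$

For part 2, assume $U(z)=0$. Convexity gives $U((x+z)/2)\le U(x)/2$, so a change of variables yields $\int e^{-U}\ge2^{-d}\int e^{-U/2}$. Thus $\nu_U(e^{U/2})\le2^d$. Now use $U(x)\ge\frac a2\|x-z\|^2$ and Markov's inequality.

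For part 3, a minimizer $z'$ satisfies $\frac a2\|z'-z\|^2\le U(z')-U(z)\le\Gamma\|z'-z\|$. ∎

### A.2 Proof of Theorem 1

We first collect facts about the parameters. We have $\kappa\ge\max\{1,b\}$, so $1\le M\le2^L$ and $2^L/(4b^2)\le PM\le2^L/b^2$. Let $N=n_0\cdots n_L=PM4^L$. Since $\kappa^3/b=T/\Phi$,
$$\tfrac14(T/\Phi)^2\le N\le8(T/\Phi)^2\le8T^2\le2^{h-1}.\tag{3}$$
It follows that $L+1\le h$ and $\lambda\ge\max\{T/\sqrt N,\,2^{L/2}\}$. Since $c_0+\dots+c_k=a_k$, the potentials formed at level $k$ are $a_k$-strongly convex.

**Regret.** Let $\#I$ be the number of rounds in $I$, and let $\gamma=(T/N+1)/(2\lambda)$.

*Claim.* Let $1\le k\le L+1$, let $I$ be an interval of level $k$, let $U$ be a fixed $a_{k-1}$-strongly convex function, and let $y\sim\nu_U$. The expected loss of $\mathrm{Run}(k,I,U,y)$ is at most $\operatorname{mix}_{\eta_{k-1}}(U,F_I)+\gamma\,\#I$.

We use downward induction on $k$. For $k=L+1$, Lemma 1 gives
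$$\nu_U(F_I)\le\operatorname{mix}_{\eta_L}(U,F_I)+\frac{\eta_L(\#I)^2}{2a_L}.$$
This suffices because $\#I\le T/N+1$ and $\eta_L/a_L=1/\lambda$.

For $k\le L$, condition on $y$ and on the noise of the call. The losses are fixed in advance, so every $U_i$ is then fixed. By induction, the expected loss is at most
$$\sum_i\mathbb E\operatorname{mix}_{\eta_k}(U_i,F_{I_i})+\gamma\,\#I .$$
The $i$-th expectation depends only on the law of $(y,\zeta_i)$. We may therefore replace all the $\zeta_i$ by one standard Gaussian vector $\zeta$. By (1), the sum becomes $\mathbb E\operatorname{mix}_{2\eta_{k-1}}(U^{y,\zeta},F_I)$, with $a=a_{k-1}$. Lemma 2 now proves the claim.

The same telescoping at level $0$ bounds the total expected loss by $\mathbb E\operatorname{mix}_{\eta_0}(V,F)+\gamma T$, where
$$F=\sum_tf_t,\qquad V(x)=\tfrac{a_0}2\|x\|^2-\sqrt{a_0}\langle\zeta,x\rangle .$$
The oscillation of $V$ on $\mathcal K$ is at most $a_0/2+2\sqrt{a_0}\|\zeta\|$, whose mean is at most $5a_0/2$.

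Let $u$ minimize $F$. The set $(1-\frac1T)u+\frac1T\mathcal K$ has relative volume $T^{-d}$, and $F\le F(u)+2$ on it. Hence
$$\mathbb E\operatorname{mix}_{\eta_0}(V,F)\le F(u)+2+\frac{d\ln T+5a_0/2}{\eta_0}\le F(u)+2+\tfrac72\lambda .$$
By (3), $\gamma T\le(4\Phi^2+T)/(2\lambda)\le\lambda/2$. Thus $\mathcal R_T\le4\lambda+2$.

**Privacy.** Fix sequences $f,f'$ that differ only in round $s$, and let $\Delta=f_s'-f_s$. This function is 2-Lipschitz, and its gradient is $2\beta$-Lipschitz. We compare the transcripts of the two runs. A transcript lists all the Gaussian vectors $\xi$ and all the samples, in the order in which they are drawn.

*Step 1: where round $s$ appears.* Say that the sample drawn for an interval $I_i$ has *type* $\ell$ if $s$ precedes $I_i$ and the deepest call whose interval contains both has level $\ell$. Given the same past transcript, the potential of such a sample under $f'$ equals its potential under $f$ plus $\eta_\ell\Delta$. Samples without a type have the same potential in both runs.

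At level $k$, only types $\ell\le k$ occur, and at most $n_\ell\cdots n_k$ samples have type $\ell$. Within one call, the samples that have a type form a suffix and share that type.

*Step 2: moving linear terms into the noise.* In a call of level $k$, adding $\langle v,x\rangle$ to the potentials of a suffix is the same as subtracting $v/\sqrt{c_k}$ from $\zeta_i$ on that suffix. We use this twice to rewrite the run on $f'$, recording the shifted vectors $\xi$ in its transcript. The law of its decisions does not change.

- At level $0$, let $v_0=\nabla\Delta(0)$ if $b<1$, and $v_0=0$ otherwise. Move $\eta_0\langle v_0,x\rangle$ into the noise. Set $\Delta_0=\Delta-\langle v_0,\cdot\rangle$, and $\Delta_\ell=\Delta$ for $\ell\ge1$. A sample of type $\ell$ now has the extra term $\eta_\ell\Delta_\ell$. Since $b<1$ implies $\beta\le b$, the function $\Delta_0$ is $2\min\{1,b\}$-Lipschitz. Therefore
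$$n_\ell\operatorname{Lip}(\Delta_\ell)^2\le16\qquad(\ell<L).\tag{4}$$
- In each call of level $L$, let $z$ minimize $U+\frac{c_L}2\|\cdot-y\|^2$ on $\mathcal K$. Here $U$ is computed from $f$ and the transcript, so $z$ is the same function of the past in both runs. If the call has samples of type $\ell$, move $\eta_\ell\langle\nabla\Delta_\ell(z),x\rangle$ into its noise. The extra term becomes $\eta_\ell R_z$, where $R_z(x)=\Delta(x)-\langle\nabla\Delta(z),x\rangle$.

*Step 3: confining the last level.* Consider a sample of level $L$ in either run. Its potential is $a_L$-strongly convex. It differs from $U+\frac{c_L}2\|\cdot-y\|^2$ by a function with Lipschitz constant at most
$$\sqrt{c_L}\|\zeta_i\|+\eta_L(\#I+2),$$
where $\zeta_i$ is the unshifted noise and $I$ is the interval of the call.

We have $\#I\le T/(P4^L)+1$ and
$$\frac T{P4^L\lambda}\le\frac{\sqrt N}{P4^L}=\frac{\sqrt{M/P}}{2^L}\le2^{-L/2},$$
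so $(\#I+2)/\lambda\le4\cdot2^{-L/2}$. Also, $\|\zeta_i\|\le3\sqrt{dh}$ except with probability $e^{-2h}$. On that event, Lemma 5(3) puts the minimizer of the potential within $14\cdot2^{-L/2}$ of $z$. By Lemma 5(2), the sample is within $4\cdot2^{-L/2}$ of this minimizer except with probability $2^de^{-4dh}\le e^{-2h}$.

Let $\rho=18\cdot2^{-L/2}$. Modify both runs by conditioning each sample of level $L$ to lie within distance $\rho$ of its $z$. An original run and its modification can be coupled to agree until a sample first leaves its ball. Their total variation distance is therefore at most $2Ne^{-2h}\le\delta/8$.

On the intersection of this ball with $\mathcal K$,
$$\operatorname{Lip}(R_z)\le\min\{4,2\beta\rho\}\le36\,b\,2^{-L/2}.\tag{5}$$
The last inequality is immediate if $\beta\le b$. Otherwise $b=\kappa\ge2^{(L-1)/2}$, and the right side exceeds $4$.

*Step 4: composition.* Say that a step of the modified runs *costs* $\omega$ if its conditional divergence is at most $r\omega$ for all $r\ge2$. Put $\theta=a_L/\lambda^2$, and note that $\eta_\ell^2/a_k=4^{\ell-k}a_k/\lambda^2$. Only four kinds of steps have a cost.

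- *Samples of level $k<L$ and type $\ell$.* There are at most $n_\ell4^{k-\ell}$ of them. By Lemma 5(1), each costs $\eta_\ell^2\operatorname{Lip}(\Delta_\ell)^2/a_k$. By (4), the total is at most $16\theta$ for each pair $(k,\ell)$.
- *Noise of level $0$.* It costs at most $4h^2\eta_0^2/a_0\le4h^2\theta$.
- *Noise of level $L$.* For a type $\ell<L$, at most $n_\ell4^{L-1-\ell}$ calls are affected. Each costs at most $h^2\eta_\ell^2\operatorname{Lip}(\Delta_\ell)^2/a_{L-1}$, for a total of at most $16h^2\theta$. Type $L$ affects one call, which costs at most $8h^2\theta$.
- *Samples of level $L$ and type $\ell$.* There are at most $PM4^{L-\ell}$ of them. By (5) and Lemma 5(1), their total cost is at most $1296\,PMb^22^{-L}\theta\le1296\theta$.

There are at most $h$ types, and $h\ge4$. The total cost $\omega$ is therefore at most $102h^3\theta$. Since $\theta\le2h\varepsilon^2\Phi^2/\lambda^2$, the choice of $\lambda$ gives $\omega\le\varepsilon^2/(6h)$.

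Take $r=1+2h/\varepsilon$. Then $r\omega\le\varepsilon/2$ and $\ln(2/\delta)/(r-1)\le\varepsilon/2$. So the modified runs satisfy the privacy inequality with parameters $(\varepsilon,\delta/2)$. Undoing the modification adds at most $(1+e)\delta/8\le\delta/2$. ∎

## B Analysis of the Hard Instance

The loss $f_t$ is a function of the record $z_t=(g_t,(Y_{t,q})_q)$. Hence every function of the decisions is $(\varepsilon,\delta)$-private with respect to the records. Given the hidden parameters $(\mu_j)_j$ and $(O_q)_q$, the records are independent. We always apply Lemma 6 conditionally on these parameters.

### B.1 Auxiliary Lemmas

**Lemma 6.** *Let $W$ be an $(\varepsilon,\delta)$-private function of independent records, and let $z_t'$ be an independent copy of $z_t$. Suppose that $\mathbb E\psi(w,z_t)=0$ and $|\psi(w,z)|\le\Xi(z)$ for all $w$ and $z$. Then*
$$|\mathbb E\psi(W,z_t)|\le2\varepsilon\,\mathbb E|\psi(W,z_t')|+2\delta\,\mathbb E\,\Xi(z_t).$$

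*Proof.* Let $W'$ be the output when $z_t$ is replaced by $z_t'$. It is independent of $z_t$. So the positive and negative parts of $\psi(W',z_t)$ both have mean $A=\frac12\mathbb E|\psi(W,z_t')|$.

Condition on all the records and on $z_t'$, and integrate the privacy inequality over level sets. This gives
$$e^{-\varepsilon}A-\delta\,\mathbb E\Xi\le\mathbb E\psi_\pm(W,z_t)\le e^\varepsilon A+\delta\,\mathbb E\Xi .$$
Subtract, and use $e^\varepsilon-e^{-\varepsilon}\le4\varepsilon$. ∎

**Lemma 7.** *Let $A$ be a matrix with $d$ rows and let $H=(AA^\top)^{1/2}$. For all $x,v\in\mathbb R^d$ with $\|v\|\le1$,*
$$\langle v,x\rangle\le\|[A,x]\|_*-\|A\|_*+v^\top Hv .$$

*Proof.* By the singular value decomposition, there is a matrix $V$ with $VV^\top\preceq I$ and $VA^\top=H$. Let $W=[(I-vv^\top)V,\ v]$. Then $WW^\top\preceq(I-vv^\top)^2+vv^\top\preceq I$. By duality of the operator and nuclear norms,
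$$\|[A,x]\|_*\ge\operatorname{tr}\big(W[A,x]^\top\big)=\|A\|_*-v^\top Hv+\langle v,x\rangle .\qquad∎$$

**Proof of Lemma 3.** Since $\xi_t$ is independent of $x_t$, we have $\mathcal G=B\sum_j\mathbb E\langle\mu_j,\bar x_j\rangle$.

Let $X_j=[\bar x_1,\dots,\bar x_j]$ and $\iota_j=\|X_j\|_*-\|X_{j-1}\|_*$. Then $0\le\iota_j\le1$ and $\sum_j\iota_j=\|X\|_*$. Let $H_j=(X_{j-1}X_{j-1}^\top)^{1/2}$, and let $\Pi_j$ be the projection onto its range. Both are independent of $\mu_j$. Write
$$\langle\mu_j,\bar x_j\rangle=\langle\mu_j,w_j\rangle+\langle v_j,\bar x_j\rangle,\qquad w_j=(I-\Pi_j)\bar x_j,\quad v_j=\Pi_j\mu_j .$$

*New directions.* Let $t$ range over phase $j$. The Gaussian vector $\mu_j-\sum_t\xi_t$ is uncorrelated with every $g_s$, so it is independent of all the records. Hence $\mathbb E\langle\mu_j,w_j\rangle=\sum_t\mathbb E\langle\xi_t,w_j\rangle$. Lemma 6 with $\psi(w,z_t)=\langle g_t-\mu_j,w\rangle$ and $\Xi=\|\xi_t\|$ gives
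$$\mathbb E\langle\mu_j,w_j\rangle\le\frac{2B}\alpha\mathbb E\|w_j\|+2B\delta.\tag{6}$$
If $w_j\ne0$, Lemma 7 with $v=w_j/\|w_j\|$ shows that $\|w_j\|\le\iota_j$. These terms therefore contribute at most $(2B^2/\alpha)\mathbb E\|X\|_*+2$ to $\mathcal G$.

*Old directions.* Let $\tau=4\sqrt{N\Lambda/d}$. Lemma 7 with $v=v_j/\max\{\|v_j\|,\tau\}$ gives
$$\langle v_j,\bar x_j\rangle\le\tau\iota_j+(\|v_j\|-\tau)_++v_j^\top H_jv_j/\tau .$$
Given $\Pi_j$, the variable $\sqrt d\|v_j\|$ is the norm of a standard Gaussian vector of dimension at most $N$. Since $\tau\sqrt d\ge\sqrt N+3\sqrt\Lambda$, Gaussian concentration gives $\mathbb E(\|v_j\|-\tau)_+\le e^{-4\Lambda}\le1/T$. Also,
$$\mathbb E\,v_j^\top H_jv_j=\mathbb E\operatorname{tr}H_j/d\le\mathbb E\|X\|_*/d .$$
These terms contribute at most $B\big(\tau+\frac N{\tau d}\big)\mathbb E\|X\|_*+1$ to $\mathcal G$. Finally, $\tau+\frac N{\tau d}\le5\sqrt{N\Lambda/d}$. ∎

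**Proof of Lemma 4.** Fix $q$ and drop it from the subscripts of $O,Y,Z,\chi$ and $p$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$. Let $Q$ be $s_q^2/N$ times the projection onto the top $q$ left singular vectors, with ties broken measurably. Then $Q$ is a function of the decisions, and
$$Q\preceq XX^\top/N,\qquad\operatorname{tr}Q=\sqrt q\,\|Q\|_F=qs_q^2/N\le1 .$$
Put $\tilde Q=O^\top QO$, and let $e_\ell$ be the average of $\mathbb E\tilde Q_{ii}$ over $i\in J_\ell$. We show that privacy forces all the $e_\ell$ to be close.

*Step 1: a score identity.* Take $i\in J_\ell$ and $j\in J_{\ell+1}$. Let $A$ be the matrix with $A_{ij}=1$, $A_{ji}=-1$ and zeros elsewhere. Define $\varphi(O)=\mathbb E[(O^\top QO)_{ij}\mid O]$. By invariance of the Haar measure, $\mathbb E\varphi(Oe^{\sigma A})$ does not depend on $\sigma$. We differentiate it at $\sigma=0$.

For fixed $Q$, the derivative of $(O^\top QO)_{ij}$ is $(\tilde QA-A\tilde Q)_{ij}=\tilde Q_{ii}-\tilde Q_{jj}$.

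The law of $Q$ depends on $O$ only through the matrices $Y_t$. Given the $\chi_t$, their log-likelihood is $-\frac d2\sum_t\operatorname{tr}(D^{-2}O^\top Y_t^\top Y_tO)$ plus a constant. Its derivative is
$$\sum_t\chi_t(Z_t^\top Z_t)_{ij}\Big(\frac{D_{jj}}{D_{ii}}-\frac{D_{ii}}{D_{jj}}\Big)=-\frac32\sum_t\chi_t(Z_t^\top Z_t)_{ij}.$$
We may differentiate under the integral because $Q$ is bounded, the densities are Gaussian and the orthogonal group is compact. Therefore
$$\mathbb E[\tilde Q_{ii}-\tilde Q_{jj}]=\frac32\sum_t\mathbb E\big[\chi_t\tilde Q_{ij}(Z_t^\top Z_t)_{ij}\big].$$
Summing over $i$ and $j$ gives
$$|J_\ell||J_{\ell+1}|(e_\ell-e_{\ell+1})=\frac32\sum_t\mathbb E\psi_t,\qquad\psi_t=\chi_t\sum_{i\in J_\ell,\,j\in J_{\ell+1}}\tilde Q_{ij}(Z_t^\top Z_t)_{ij}.$$

*Step 2: privacy.* Given $O$, the matrix $\chi_tZ_t$ is a function of the record $z_t$. The entries $(Z_t^\top Z_t)_{ij}$ that appear in $\psi_t$ are centered and uncorrelated, with variance $d$. For fixed $Q$, the variable $\psi_t$ is thus centered, and $\mathbb E|\psi_t|\le p\sqrt d\|Q\|_F$. Moreover, $|\psi_t|\le\chi_t\|Z_t\|_F^2$, whose mean is at most $d^2$.

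Every $J_\ell$ has at least $m$ elements, so Lemma 6 yields
$$|e_\ell-e_{\ell+1}|\le\frac{3NB}{m^2}\big(\varepsilon p\sqrt d\,\mathbb E\|Q\|_F+\delta d^2\big).$$
The quantity $\mathbb E\operatorname{tr}Q/d$ is a weighted average of $e_0,\dots,e_\Lambda$. Using $d/m\le4\Lambda^2$ and the definition of $p$, we obtain
$$d\,e_0\ge\mathbb E\operatorname{tr}Q-48\Lambda^5\Big(\frac{NBp}\alpha\mathbb E\|Q\|_F+\delta Td\Big)=\tfrac12\mathbb E\operatorname{tr}Q-48\Lambda^5\delta Td.\tag{7}$$

*Step 3: the penalty.* The pair $(\chi_t,Z_t)$ is independent of $(x_t,O)$. So $\mathbb E\|Y_tx_t\|^2=p\,\mathbb E\,x_t^\top OD^2O^\top x_t$. Also, $\sum_{t\le NB}x_tx_t^\top\succeq BXX^\top\succeq NBQ$. Hence
$$\mathcal P\ge\beta NBp\,\mathbb E\operatorname{tr}(D^2\tilde Q)\ge\beta NBp\,m\,e_0\ge\frac{\beta\alpha\sqrt q}{384\Lambda^7}\,d\,e_0 .$$
By (2), $\alpha\sqrt q\le T$. Substituting (7) and using $\delta T^2d\le1$ gives
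$$\mathcal P+1\ge\frac{\beta\alpha\,q^{3/2}}{768\Lambda^7N}\,\mathbb E s_q^2 .$$
This holds for every power of two $q\le N$. Summing over these values, $\|X\|_*\le\sum_qq\,s_q$ and $\sum_qq^{1/4}\le7N^{1/4}$. By Jensen's inequality,
$$\mathbb E\|X\|_*\le7N^{1/4}\sqrt{768\Lambda^7N(\mathcal P+1)/(\beta\alpha)},$$
which implies the lemma. ∎

### B.2 Proof of Theorem 2

**Passing from $\phi_t$ to $f_t$.** By Gaussian concentration, with probability at least $1-2\Lambda e^{-8\Lambda}$, we have $\|g_t\|\le8\sqrt\Lambda$ and every $Z_{t,q}$ has operator norm at most $6\sqrt{d\Lambda}$. On this event $\phi_t$ is $80\Lambda^2$-Lipschitz and $72\beta\Lambda^2$-smooth, so $\phi_t=80\Lambda^2f_t$.

The $L^2$ norm of $\sup_{\mathcal K}|\phi_t|$ is at most $4\Lambda d$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\sup_{\mathcal K}|\phi_t-80\Lambda^2f_t|\le1/T .$$

**The comparator.** Let $\mathcal V$ be the subspace orthogonal to the columns indexed by $J_0\cup\dots\cup J_{\Lambda-1}$ in all the matrices $O_q$. Its dimension is at least $d-\Lambda^2m\ge d/2$.

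Let $u$ be the normalized projection of $\sum_j\mu_j$ onto $\mathcal V$. A standard Gaussian vector of dimension $n$ has mean norm at least $\sqrt{2n/\pi}$. Therefore $\mathbb E\sum_t\langle g_t,u\rangle\ge B\sqrt N/2$. The expected penalty of $u$ is at most $T\Lambda4^{-\Lambda}\le1$. Averaging the regret over the random instance gives
$$80\Lambda^2\,\mathcal R_T\ge\tfrac12B\sqrt N+\mathcal P-\mathcal G-3.\tag{8}$$

**The terms $\sqrt T$ and $\alpha$.** Losses equal to the first coordinate times independent random signs give $\mathcal R_T\ge\sqrt{T/2}$.

Next take $N=1$ and $B=\min\{T,\lfloor\alpha/8\rfloor\}$, and omit the quadratic part. Inequalities (6) and (8) then hold without (2), with $w_1=\bar x_1$. They give $\mathcal G\le B/4+2$ and $80\Lambda^2\mathcal R_T\ge B/4-5$. If $B<40$, then $\min\{T,\alpha\}=O(1)$ and the bound $\sqrt{T/2}$ suffices. In all cases,
$$\mathcal R_T=\Omega\big(\sqrt T+\min\{T,\alpha\}/\Lambda^2\big).\tag{9}$$

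**The main term.** Let
$$\kappa_*=\min\{(\beta T/\alpha)^{1/4},\ \beta^{2/5}d^{1/10}\},\qquad\Gamma=2\cdot10^6\Lambda^8,\qquad k_0=\kappa_*/\Gamma .$$
The inner minimum in the theorem equals $\kappa_*\alpha$. If $k_0<1$, the theorem follows from (9). Otherwise, set
$$N=\lceil(8\Gamma k_0^3/\beta)^2\rceil,\qquad B=\lceil k_0\alpha/\sqrt N\rceil,\qquad k=B\sqrt N/\alpha .$$

We check (2). Since $\kappa_*^5\le\beta^2\sqrt d$,
$$N\le128\Gamma^2k_0^6/\beta^2\le k_0\sqrt d\le\min\{d,k_0\alpha\}.$$
Thus $k_0\alpha/\sqrt N\ge1$, and so $1\le k_0\le k\le2k_0$. Since $\kappa_*^4\le\beta T/\alpha$,
$$NB=k\alpha\sqrt N\le24\Gamma k_0^4\alpha/\beta\le T .$$
Finally, $d\ge\Gamma^{10}\ge2\Lambda^2$. So (2) holds. The same bounds give
$$\sqrt{N/d}\le B/\alpha,\qquad\Gamma k^3\le\beta\sqrt N.\tag{10}$$

By Lemmas 3 and 4 and the first inequality in (10),
$$\mathcal G\le2A\sqrt{\mathcal P+1}+3\le\mathcal P+A^2+4,\qquad A=\frac{700\Lambda^4B^2N^{3/4}}{\alpha^{3/2}\sqrt\beta}.$$
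By the second inequality in (10),
$$A^2=\frac{700^2\Lambda^8k^4\alpha}{\beta\sqrt N}\le\frac{k\alpha}4 .$$
Substituting in (8), and using $k\alpha\ge\sqrt d\ge56$, we obtain
$$80\Lambda^2\,\mathcal R_T\ge\frac{k\alpha}4-7\ge\frac{k\alpha}8\ge\frac{\kappa_*\alpha}{8\Gamma}.$$
Together with (9), this proves the theorem. ∎
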